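# How Long Is a Relaxed Numeric Plan? The Complexity of h⁺ in Linear Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric-FF relaxes numeric tasks in linear normal form (LNF) by ignoring decreasing effects. Its heuristic estimates $h^+$, the length of a shortest relaxed plan. In STRIPS, deciding $h^+\le k$ is NP-complete. We determine the exact and approximate complexity for LNF tasks, with all numbers in binary.

The exact problem is NEXP-complete, even with 28 variables, only += effects, and no preconditions. The complexity of approximation depends on whether the := effects are acyclic, as Metric-FF's analysis assumes. If they are, then some relaxed plan within a factor $1+\varepsilon$ of optimal changes its action only polynomially often, and approximating $h^+$ within any constant factor greater than 1 is NP-complete. If cyclic := effects are allowed, the same approximation problem is PSPACE-complete.

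## 1. Introduction

Heuristics that ignore delete lists are usually understood as estimates of one quantity, the optimal relaxed plan length $h^+$. For STRIPS, Bylander (1994) proved two basic facts about it. Finiteness of $h^+$ can be decided in polynomial time, and deciding $h^+\le k$ is NP-complete. Both questions are PSPACE-complete without the relaxation. Membership in NP holds because a relaxed plan never needs an action twice.

Hoffmann (2003) extended the relaxation to numeric variables and carried the first fact over to LNF tasks with acyclic := effects. He also observed that relaxed plans can now be exponentially long. What becomes of the second fact does not seem to have been asked. Length alone is no obstacle, since a plan that increments a counter a million times has a short description. But with effects such as $x\mathrel{+}=y$ and $y\mathrel{+}=x$, the order of the repetitions matters. How complicated can the best order be, and how much is lost by using a simple one?

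Our answers are in the table. Each entry is a completeness result, and the first row is known (Bylander, 1994; Betz & Helmert, 2009).

| Tasks | Exact $h^+$ | Any constant factor $\rho>1$ |
|---|---|---|
| STRIPS | NP | NP |
| LNF, all effects acyclic | PSPACE | NP |
| LNF, := effects acyclic | NEXP | NP |
| LNF | NEXP | PSPACE |

The third row is the language of Metric-FF. Bounded plan existence for unrelaxed linear tasks is also in NEXP, so the relaxation does not lower the complexity of the exact question. Since NP ≠ NEXP, the statement $h^+\le k$ has no polynomial certificates in general. Allowing one percent more steps restores such certificates. The last row shows that this depends on acyclicity, unless NP = PSPACE.

Later work on the numeric relaxation has mostly concerned solvability and heuristic design. Aldinger, Mattmüller, and Göbelbecker (2015) decide interval-relaxed solvability for acyclic dependencies, and Scala et al. (2016) give a relaxation that accommodates cycles. Piacentini et al. (2018) derive integer programming heuristics from the interval relaxation. Li et al. (2018) and Kuroiwa, Shleyfman, and Beck (2022) handle linear effects by relaxing them further. For unrelaxed tasks, Gigante and Scala (2023) study bounded variables, and Helal and Lakemeyer (2024) study compact plans for constant effects. To our knowledge, the best earlier lower bound for $h^+$ in LNF tasks was the NP-hardness inherited from STRIPS.

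The closest result we know outside planning is the EXPTIME-completeness of value iteration with a binary horizon (Balaji et al., 2019). There, every variable picks its own best action at each step, much as in a relaxed planning graph. A relaxed plan must pick one action for all variables.

Section 2 fixes notation. Section 3 treats optimal relaxed plans and Section 4 near-optimal ones. Section 5 concludes. The main text explains the ideas, and Appendix A gives the proofs.

## 2. Relaxed LNF Tasks

We follow Hoffmann (2003). An *LNF expression* is a sum of variables with positive rational weights, plus a rational constant. Preconditions and goals consist of propositions and of constraints $exp\ge0$ or $exp>0$. Numeric effects have the form $v:=exp$ or $v\mathrel{+}=exp$. Such an effect has *target* $v$ and *reads* the variables of $exp$. An action has at most one effect per variable, and its effects are evaluated simultaneously.

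Relaxed execution ignores delete lists, and it ignores any effect that would lower its target. It is monotonic in the starting state, and a condition that holds once holds forever. We write $h^+$ for the length of a shortest relaxed plan, or $\infty$ if there is none.

**Definition 1** *A set of effects is* acyclic *if the graph with an edge from each variable read by an effect to that effect's target has no cycle.*

**Definition 2** *For a constant $\rho\ge1$, RPLANLEN$_\rho$ takes an LNF task and a binary integer $k$. The answer must be "yes" if $h^+\le k$, and "no" if $h^+>\rho k$.*

For $\rho>1$ this is a promise problem. It belongs to a complexity class if some language in the class gives the required answers.

## 3. Optimal Relaxed Plans

**Theorem 1** *RPLANLEN$_1$ is*

1. *PSPACE-complete for LNF tasks in which the set of all effects is acyclic;*
2. *NEXP-complete for LNF tasks in general.*

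*Both lower bounds hold for tasks with at most 28 variables, no propositions, no preconditions, and only += effects, none of which ever decreases a variable.*

Adding a large offset to a variable and to its inverse makes all effects increasing. The offset depends only on the number of steps taken. With acyclic effects it is a polynomial in that number, so it can be absorbed into the goal. The goal can then check that the plan spells out a computation.

With cyclic += effects the offset has the form $(1+\alpha)^k$. This number has exponentially many digits, and no goal constraint can mention it. We therefore make the plan compute enough of those digits and cancel them. The same mechanism lets the plan use the low-order digits of a variable as exponentially large memory.

## 4. Near-Optimal Relaxed Plans

The NEXP lower bound relies on doubly exponentially small differences. We now see that a few extra steps make such differences irrelevant.

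### 4.1 Acyclic := Effects

A *run* $a^c$ consists of $c\ge1$ consecutive applications of an action $a$. Its *frozen execution* in a state $y$ is a single relaxed application of $a$, except that each += effect adds $c\cdot\max(0,exp(y))$. By monotonicity, this is a lower bound on the relaxed result of the run. A list of runs with binary exponents can be executed in this way in polynomial time.

**Theorem 2** *Assume an LNF task with acyclic := effects, a relaxed plan of length $k$, and $0<\varepsilon\le1$. Then there is a relaxed plan of length at most $(1+\varepsilon)k$ that succeeds under frozen execution and whose number of runs is polynomial in the task size and $1/\varepsilon$.*

*For every $\rho>1$, RPLANLEN$_\rho$ is NP-complete for these tasks, and also for tasks in which the set of all effects is acyclic.*

The += effects may be cyclic here. The proof cuts the plan into polynomially many windows in which all relevant increments are almost constant. Within a window, the actions can be regrouped at little cost.

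### 4.2 Cyclic := Effects

**Theorem 3** *For every $\rho>1$, RPLANLEN$_\rho$ for arbitrary LNF tasks is in PSPACE.*

The difficulty is that cyclic effects can amplify rounding errors. We show that each variable either can be raised appreciably by a few extra steps, or lies at or just below a fraction with a small denominator. In the first case the error can be repaired. In the second, a floating-point approximation of the distance to that fraction suffices.

**Theorem 4** *For every $\rho>1$, RPLANLEN$_\rho$ is PSPACE-hard, even for LNF tasks with no propositions, no preconditions, and only := effects.*

Here a short plan must enumerate the transcripts of an interactive proof. Cyclic assignments act as memories that change at different speeds. They reward the plan for showing both values of a challenge bit after the same history. For a false statement, valid transcripts rarely allow this.

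## 5. Conclusion and Outlook

We have classified exact and constant-factor computation of $h^+$ for linear tasks. In the language of Metric-FF, optimal relaxed plans can encode nondeterministic exponential-time computations, while near-optimal ones can be chosen to have short, easily checked descriptions. Acyclic := effects were introduced to make relaxed solvability easy. They turn out to make the difference between NP and PSPACE for approximation.

Two topics remain open:

- Theorem 2 shows that searching over run lengths under frozen execution loses almost nothing. Its polynomial is large, and we have not tested whether it leads to a useful heuristic.
- Theorem 4 needs many actions. What happens with cyclic := effects and a fixed number of actions?

## Appendix A. Proofs

We use the fact that iterated sums, iterated products, and quotients of binary integers can be computed in logarithmic space (Hesse, Allender, & Barrington, 2002).

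### A.1 Optimal Relaxed Plans

A *signed system* has a rational state vector $s$, and each action $a$ maps $s$ to $s+\Gamma_as$. The next lemma combines Hoffmann's inverted variables with an offset. Offsets are used similarly by Turakainen (1969) and Balaji et al. (2019).

**Lemma 1** *Let $W\ge|\Gamma_a|$ for all $a$, and let $o\ge|s|$ initially, both entrywise. For each signed variable $v$, introduce variables $v^\pm$ with initial values $o_v\pm s_v$. Give action $a$ the effects*
$$v^\pm\mathrel{+}=\sum_u\Big(\tfrac12(W\pm\Gamma_a)_{vu}\,u^++\tfrac12(W\mp\Gamma_a)_{vu}\,u^-\Big).$$
*No effect of this LNF task ever decreases a variable. After any $t$ actions, $v^\pm=((I+W)^to)_v\pm s_v$.*

**Proof:** All weights and initial values are nonnegative. The formula follows by induction on $t$. □

**Proof of Theorem 1:** For membership, guess the plan step by step. The values have exponentially many bits. If all effects are acyclic, induction along a topological order shows that they have polynomially many bits.

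*Register machines.* Consider nondeterministic machines with four integer registers. An instruction tests some registers for equality with constants, and then adds constants to the registers. Such a machine simulates a step of a space-$S$ Turing machine in $2^{O(S)}$ instructions, in the manner of Minsky (1967). The registers hold the control state, the two halves of the tape, and a scratch value. To divide by a constant $c$, repeatedly subtract $c$ while incrementing the scratch register, and leave the loop by testing for one of $0,\dots,c-1$. Multiplication and copying are similar. We give the accepting state a single *idle* instruction.

Make each instruction an action of a signed system with ten variables. These are a constant $1$, the registers $R_i$, their squares $P_i$, and a variable $z$ that starts at $0$. Adding $d$ to $R_i$ also adds $2dR_i+d^2$ to $P_i$. Testing $R_i=c$ subtracts $P_i-2cR_i+c^2=(R_i-c)^2$ from $z$. An action sequence is thus a legal computation exactly if it ends with $z\ge0$.

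Apply Lemma 1, with $W$ supported on the acyclic dependencies just described. Since $W^4=0$, the offset of $z$ after $k$ steps is computable in polynomial time. The goal requires $z^+$ to be at least that offset. Two more variables count all steps and idle steps, with goals of at least $k$ and at least $1$.

A plan of length at most $k$ now has length exactly $k$. Such plans are the accepting computations of fewer than $k$ instructions, padded with idle steps. Choosing $k$ exponentially large proves part 1.

*Writing distant digits.* Let $k=2^\kappa$, $p=2\kappa$, and $\alpha=2^{-p}$, with $\kappa$ chosen below. Add signed variables $(s_1,s_2,s_3)$, initially $(0,0,1)$. For $i\ne j$, let $E_{ij}(\gamma)$ denote $s_i\mathrel{+}=\gamma s_j$. An instruction may now also perform one operation $E_{ij}(\pm2^{-l})$ with $p<l\le2p+1$.

For distinct $i,j,m$, the usual commutator identity says that the sequence
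$$E_{mj}(b),\quad E_{im}(a),\quad E_{mj}(-b),\quad E_{im}(-a)$$
has the effect $E_{ij}(ab)$. By recursively halving $l$, a machine can perform $E_{ij}(\pm2^{-l})$ for any $l>p$, using space $O(\log^2l)$. In particular, it can add $\pm2^{-l}$ to $s_1$ or to $s_2$.

On these three variables, take $o=(1,1,1)$, $W_{ij}=\alpha/2$ for $i\ne j$, and $W_{ii}=0$. After $k$ steps,
$$s_i^+=1+k\alpha+e+s_i,\qquad e=\sum_{j\ge2}\binom kj\alpha^j<(k\alpha)^2=\alpha .$$
Add the goals $s_1^+\ge1+k\alpha$ and $s_2^+\ge1+k\alpha$. The task has $2\cdot13+2=28$ variables.

*The reduction.* It is NEXP-complete to decide whether given Wang tiles can tile a $2^r\times2^r$ square, with $r$ in unary and the first $r$ tiles prescribed (Fürer, 1984). Write colors in binary. Give each pair of an interior edge and a color bit its own position $l\in\{p+1,\dots,p+J\}$. Here $J$ is exponential in a polynomial of the instance size, and at least $2$ to the power of that size.

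The machine guesses the tiles one at a time, respecting the prescribed ones. For each 1-bit of a right or top interior edge color, it adds $2^{-l}$ to $s_1$. For left and bottom edges it subtracts $2^{-l}$. It does the opposite to $s_2$. Let $A$ be the total added to $s_1$. Each position has net coefficient $-1$, $0$, or $1$. Hence $A=0$ if all edges match, and $|A|\ge2^{-p-J}$ otherwise.

Next, let $e'$ be the sum defining $e$, truncated after $j=J+3$ and rounded down to a multiple of $2^{-p-J-1}$. The omitted terms total at most $k^{-J-4}\le2^{-p-J-2}$, so
$$0\le e-e'<2^{-p-J}.$$
The machine computes the bits of $e'$ one at a time and subtracts them from both $s_1$ and $s_2$. All these bits lie beyond position $p$. It then accepts. The two new goals read $e-e'\pm A\ge0$, and both hold exactly if $A=0$.

It remains to choose $\kappa$. Give it to the machine in binary. If $\kappa\le J$, computing $e'$ involves numbers with $J^{O(1)}$ bits. The machine therefore uses polynomial space and exponential time, with bounds independent of $\kappa$. Its accepting register computations have fewer than $2^{S'}$ instructions, for a polynomial $S'$ that is also independent of $\kappa$. Take $\kappa=S'$, which is at most $J$ for all large instances. □

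### A.2 Conventions for the Upper Bounds

Replace propositions by 0/1 variables with effects $:=1$. Shift all variables so that the initial state is $0$. These changes preserve relaxed plans, frozen execution, and acyclicity.

Let $n\ge2$ bound the numbers of variables, actions, and effects. Choose an integer $Q\ge2$ of polynomial bit length with two properties. All weights and constants are multiples of $1/Q$, and in each expression their absolute values sum to at most $Q-1$.

An effect on $v$ sets $x_v$ to $\max(x_v,f(x))$, where $f=exp$ or $f=v+exp$. Actions are therefore $Q$-Lipschitz in the maximum norm. A *round* over a set of actions applies each of them once, in a fixed order.

Fix a relaxed plan $a_1,\dots,a_k$ with states $x^0,\dots,x^k$, and put $U_t=\{a_1,\dots,a_t\}$. Let $H=Q^{2n}+1$. We define lists $S_t$ of *saturated* variables, with $S_0$ empty. To obtain $S_t$ from $S_{t-1}$, repeatedly append any new variable $v$ such that $x^t_v>H$, or such that an effect of $U_t$ on $v$ reads a member of the list.

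Thus effects of $U_t$ on unsaturated variables read only unsaturated variables. A state $y\ge0$ *covers* $S_t$ if, for every $j$, it gives the $j$-th member a value of at least $Q^{2(n-j+1)}$.

**Lemma 2**

1. *If $y$ covers $S_t$, then every constraint mentioning a member of $S_t$ holds in $y$.*
2. *Suppose $y$ covers $S_{t-1}$, and $y_v\ge x^t_v-1$ for each $v\notin S_{t-1}$ on which $a_t$ has no effect reading $S_{t-1}$. Then $n$ rounds over $U_t$ lead from $y$ to a state that covers $S_t$.*

**Proof:** A saturated variable contributes at least $Q$ to a constraint, which proves part 1. For part 2, consider the new members in order. If an effect on the $j$-th member reads an earlier member, one more round raises it to at least $Q^{2(n-j)+3}-Q\ge Q^{2(n-j+1)}$. Otherwise its value is already at least $H-1=Q^{2n}$. □

### A.3 Compression with Acyclic := Effects

**Lemma 3** *Assume acyclic := effects. Let $g$ be an expression of the task with $g(x^t)>0$, and let $y\ge x^t$. After $n(n+1)$ rounds over $U_t$ from $y$, the value of $g$ is at least $\eta=Q^{-(n+1)^2}$.*

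**Proof:** Consider any expression $g'$ of the task that is positive at a time $s\le t$. Trace the values of its variables backwards through the := effects that produced them. By acyclicity, each branch contains at most $n$ variables.

If the trace meets no value produced by a += effect, then $g'(x^s)$ is a positive multiple of $Q^{-n-1}$. Otherwise it meets a variable raised by a += effect $e$ at or before step $s$. Once the right hand side of $e$ is at least $\beta$, one round raises that variable by at least $\beta$. Another $n-1$ rounds propagate the gain along the branch, giving $g'\ge\beta Q^{-n}$.

Order the += effects that have raised their targets by the first time they did so. Apply the argument to each right hand side just before that time. By induction, the $i$-th is at least $Q^{-(n+1)i}$ after $in$ rounds. One more application handles $g$. □

**Proof of Theorem 2:** Call a += effect *relevant* at time $t$ if it belongs to $U_t$ and its target is outside $S_t$. Its right hand side is then at most $QH$. Its *class* is the interval containing that value, among
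$$(-\infty,0],\qquad(0,\eta],\qquad(\eta(1+\varepsilon)^j,\eta(1+\varepsilon)^{j+1}]\quad(j\ge0).$$
A step is *critical* if it changes $U_t$, $S_t$, or the class of a relevant effect. There are polynomially many critical steps. A *window* is a maximal interval of other steps.

We replace critical steps and windows one after another. At the point corresponding to time $t$, the frozen state $y$ of the new plan will satisfy:

- (a) $y\ge x^t$ outside $S_t$;
- (b) $y$ covers $S_t$;
- (c) every relevant effect with $exp(x^t)>0$ has $exp(y)\ge\eta$.

By (a), (b), and Lemma 2, every constraint true in $x^t$ is true in $y$. This takes care of preconditions and the goal.

Replace a critical step $t$ by $a_t$ followed by $n(n+1)$ rounds over $U_t$. Unsaturated variables depend only on each other, so (a) holds. For the same reason Lemma 3 applies to them and gives (c). Lemma 2 gives (b).

Now consider a window from time $s$ to time $t$, with $y$ the new state at its start. For an unsaturated variable $u$ and an action $a\in U_s$, let $w(u,a)=(1+\varepsilon)\max(0,exp(y))$ if $a$ has an effect $u\mathrel{+}=exp$, and $w(u,a)=0$ otherwise. By (a), (c), and constancy of the classes, that effect adds at most $w(u,a)$ at any step of the original window. In the new plan it adds at least $w(u,a)/(1+\varepsilon)$ per application. Let $a$ occur $n_a$ times in the window, and put $T_u=\sum_an_aw(u,a)$.

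For each $a$, mark every $(\lfloor\varepsilon n_a/(2n)\rfloor+1)$-th occurrence. The marked steps and the intervals between them form $O(n^2/\varepsilon)$ *pieces*. Each piece is a single step or contains at most $\varepsilon n_a/(2n)$ occurrences of each $a$. Replace a piece by one run per action occurring in it, with the number of occurrences multiplied by $(1+\varepsilon)^2$ and rounded up. Insert $n$ rounds over $U_s$ before the first piece and after every piece.

Conditions (b) and (c) persist. To prove (a), fix an unsaturated $v$ and unfold $x^t_v$ into a tree. A node is a variable with an interval during which it collects increments. The interval starts either at time $s$, in which case the node is a leaf, or at the last assignment that raised the variable. The children are the inputs of that assignment. By acyclicity, no variable occurs twice on a branch.

The *coefficient* of a node is the product of the weights above it. Let $g_u$ be the total coefficient of the nodes for $u$. Let $B$ be the value of the tree with all increments omitted. Let $R$ be the sum, over all nodes, of the coefficient times the total $w$-value of the node's interval. Then $x^t_v\le B+R$. We can follow this tree through the new plan in two ways.

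First, perform each assignment in the rounds following its piece, children before parents. A node for $u$ then misses only increments from the piece containing its own assignment. These have $w$-value at most $\varepsilon T_u/(2n)$, and there are none if the piece is a single step. The new value of $v$ is thus at least
$$B+(1+\varepsilon)\Big(R-\frac{\varepsilon}{2n}\sum_ug_uT_u\Big).$$

Second, fix $u$. Perform the assignments at and below the nodes for $u$ in the initial rounds, and all others in the final rounds. Every node for $u$ then collects increments throughout the window. The new value of $v$ is thus at least $B+g_uT_u$.

If some $g_uT_u\ge R$, the second bound proves (a). Otherwise the first is at least $B+(1+\varepsilon)(1-\varepsilon/2)R\ge B+R$.

The new plan has at most $P$ runs and length at most $(1+\varepsilon)^2k+P$, for a polynomial $P$ in the task size and $1/\varepsilon$. If $k\le P/\varepsilon$, use the original plan instead. Otherwise the length is at most $(1+4\varepsilon)k$. Rescaling $\varepsilon$ proves the first claim, and membership in NP follows.

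Hardness holds already for STRIPS. It contains set cover, which is NP-hard to approximate within any constant factor (Bellare et al., 1993). □

### A.4 Polynomial Space with Cyclic := Effects

For a set $V'$ of variables and a set $E$ of effects involving only $V'$, consider
$$\mathcal P=\{z\in\mathbb R^{V'}: z\ge0,\ z_w\ge f(z)\text{ for each effect }f\in E\text{ with target }w\}.$$
Standard bounds for linear inequalities (Hoffman, 1952; Schrijver, 1986, Chapter 10) give an integer $D$ of polynomial bit length with the following properties for all such $\mathcal P$. Vertex coordinates have denominators at most $D$. If $x\ge0$ violates each inequality by at most $\beta<1/D$, then $\mathcal P$ contains a point within distance $D\beta$ of $x$ in the maximum norm.

Let $d(\xi)\in[0,1)$ be the distance from $\xi$ to the least fraction $\ge\xi$ with denominator at most $D$. We apply $d$ to vectors coordinatewise. Put $K=D(2Q)^n$ and $C=K^{n+1}$.

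**Lemma 4** *Applying $n$ rounds over $U_t$ to $x=x^t$ yields a state that is at least $x+d(x)/C$.*

**Proof:** Fix $v$, and let $\Delta$ be any number greater than the gain of $v$ in these rounds. There are at most $n$ effects. Hence, for some $\tau\in\{\Delta,\Delta K,\dots,\Delta K^n\}$, no effect $f$ of $U_t$, with target $w$, has $x_w-f(x)\in(\tau,K\tau]$.

Call an effect of $U_t$ *tight* if $x_w-f(x)\le\tau$. Let $V'$ be the smallest set that contains $v$ and all inputs of tight effects on its members. Let $E$ consist of those effects.

The point $x$ violates each inequality of $\mathcal P$ by at most $(2Q)^n\tau$. Otherwise the first round would raise some $w\in V'$ by more than this. Across a tight effect, a gain $g\ge2Q\tau$ yields a gain of at least $g/Q-\tau\ge g/(2Q)$ in the next round. So $v$ would gain more than $\tau\ge\Delta$.

We show that $d(x_v)\le K\tau$. This is clear if $K\tau\ge1$. Otherwise some $z\in\mathcal P$ lies within $K\tau$ of $x$ on $V'$.

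Any $z'\in\mathcal P$ with $z'\ge x-K\tau$ in fact satisfies $z'\ge x$. If not, take the first step of the plan at which some $w\in V'$ exceeds $z'_w$. It applies an effect $f$ in a state $x'\le x$, so
$$f(x)\ge f(x')>z'_w\ge x_w-K\tau.$$
By the choice of $\tau$, this effect is tight and belongs to $E$. Then $f(x')\le f(z')\le z'_w$, a contradiction.

Thus the continuous function $\max_{w\in V'}(x_w-z'_w)$ takes no value in $(0,K\tau]$ on the convex set $\mathcal P$. It is at most $K\tau$ at $z$, so it is nonpositive throughout. Since $\mathcal P$ is closed under coordinatewise minimum, it has a least point $q$, which is a vertex. We obtain $x_v\le q_v\le z_v\le x_v+K\tau$.

Hence $d(x_v)\le C\Delta$. Now let $\Delta$ decrease to the gain of $v$. □

**Proof of Theorem 3:** We describe a nondeterministic polynomial-space verifier, which suffices by Savitch's theorem. It stores a step counter, the set of actions already applied, and a lower bound $y\ge0$ on the current state. Entries of $y$ have the form $q-m2^{-e}$, where $q,m,e$ have polynomially many bits.

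In one move, the verifier guesses polynomially many actions and executes them exactly from $y$, checking the preconditions of actions not used before. It then guesses a new stored vector that is at most the result. The comparisons involve exponentially long numbers and need only polynomial space. It accepts if it reaches the goal within $\rho k$ steps. By monotonicity, acceptance implies $h^+\le\rho k$.

For completeness, take a relaxed plan, without loss of generality of length $k$. Put $b=\lceil4n^2/(\rho-1)\rceil$. End a *block* after every $b$ steps, and after every step that changes $S_t$. For a block from time $s$ to time $t$, the verifier executes $n$ rounds over $U_s$, the block itself, and $n$ rounds over $U_t$. It checks the goal in a final empty block. The overhead is at most $(\rho-1)k/2+O(n^3)$. This fits the budget unless $k$ is polynomially bounded, in which case the whole plan fits in one move.

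Let
$$\zeta=Q^{-b-1}D^{-n-1},\qquad\mu^*=\frac{\zeta}{2CQ^{n^2+b+1}}.$$
At the start of a block, with $x=x^s$, we maintain that $y$ covers $S_s$ and that $y\ge x-\mu d(x)$ outside $S_s$. Here $\mu\le\mu^*$, and initially $\mu=0$.

Constraints mentioning $S_s$ hold by Lemma 2. Let $\xi$ be the original value, at some time in the block, of a variable or constraint expression that does not depend on $S_s$. Fixing the branches of all maxima as in the original execution gives
$$\xi=\sum_{u\notin S_s} g_ux_u+c.$$
Here $g_u\ge0$, $\sum g_u\le Q^{b+1}$, and $c$ and the $g_u$ are multiples of $Q^{-b-1}$. The same affine function is a lower bound when the block is executed from any other state.

Put $\theta=\sum g_ud(x_u)$, and let $\xi'$ be the verifier's corresponding value. The invariant gives $\xi'\ge\xi-\mu\theta$. Lemma 4 and the Lipschitz bound give
$$\xi'\ge\xi+\theta/C-Q^{n^2+b+1}\mu .$$
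If $\theta\ge\zeta/2$, then $\xi'\ge\xi$. Suppose instead that $\theta<\zeta/2$, and note that $\xi+\theta$ has denominator at most $Q^{b+1}D^n$.

- For a variable, $d(\xi)<\theta$ is impossible, because the distinct fractions $\xi+d(\xi)$ and $\xi+\theta$ would differ by at least $\zeta$. So $\xi'\ge\xi-\mu d(\xi)$.
- For a satisfied constraint, either $\theta=0$ and $\xi'\ge\xi$, or $\xi+\theta\ge\zeta$ and $\xi'\ge\zeta-2\theta>0$.

All required constraints therefore hold. Together with Lemma 2, this also restores the invariant.

To store an unsaturated variable with original value $\xi$, use $\max(0,\xi+d(\xi)-r)$. Here $r$ is a floating-point number between $(1+\mu)d(\xi)$ and $(1+\mu+\nu)d(\xi)$, where $\nu=\mu^*/(k+1)$. Polynomially many bits suffice, since $\xi\le H$ and $d(\xi)$ is either $0$ or at least $1/(DQ^k)$. For saturated variables, store the covering bounds. Each block increases $\mu$ by $\nu$, so $\mu\le\mu^*$ throughout. □

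### A.5 Hardness with Cyclic := Effects

We first obtain transcripts whose challenges are almost predictable when the statement is false. The protocol adapts an idea of Condon et al. (1997), namely passing curves through all earlier claims.

**Lemma 5** *Fix $0<\alpha<1$. From a quantified Boolean formula, one can construct in polynomial time a circuit recognizing* valid transcripts*. These are bit strings $\tau$ of a fixed length, with designated challenge bits $r_1,\dots,r_M$, where $M\ge6$. Write $\tau_{<i}$ for the prefix before $r_i$.*

1. *If the formula is true, each $r\in\{0,1\}^M$ has a valid transcript $\tau(r)$ with these challenges, and $\tau(r)_{<i}$ depends only on $r_1,\dots,r_{i-1}$.*
2. *If it is false, there is a function $\pi$ such that every valid transcript has $r_i=\pi(\tau_{<i})$ for all but $\alpha M$ indices.*

**Proof:** We use the standard arithmetization (Shamir, 1992; Shen, 1992). It gives polynomially many multivariate polynomials $f_0,\dots,f_m$ over $\mathbb F=GF(2^b)$, with a polynomial degree bound $d$. Neither $m$ nor $d$ depends on $b$. The polynomial $f_0$ is efficiently computable. Each value $f_l(z)$ is efficiently computable from the values of $f_{l-1}$ at two points efficiently determined by $z$. Finally, $f_m(0)$ is the truth value of the formula.

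Take $R=\lceil2m/\alpha\rceil$ and $b=\max(6,\lceil(2/\alpha)\log_2(2Rd)\rceil)$. Start with the claim $f_m(0)=1$. In each of $R$ phases, the following happens for all levels $l\ge1$ in parallel.

- Interpolate a canonical curve $\gamma_l$ through the points of all claims made so far about $f_l$. There are at most $2R$ of them.
- The prover gives a univariate polynomial $g_l$ of degree at most $2Rd$ that matches these claims.
- A challenge $r\in\mathbb F$, common to all levels, is written as $b$ bits.
- The prover makes two claims about $f_{l-1}$ that imply $f_l(\gamma_l(r))=g_l(r)$.

A transcript is valid if it obeys these rules and all its claims about $f_0$ are true. We have $M=Rb$, and the truthful prover gives part 1.

For part 2, consider a phase of a valid transcript. Let $l\ge1$ be the lowest level with a false claim at its start. Then $g_l$ and $f_l\circ\gamma_l$ agree on at most $2Rd$ *lucky* challenges. Any other challenge lowers that level, which can happen at most $m$ times.

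Let $\pi$ predict the bit shared by the majority of the lucky challenges that extend the bits seen so far. Each wrong prediction at least halves that set. So a lucky phase has at most $\log_2(2Rd)$ wrong predictions, and the total is at most $mb+R\log_2(2Rd)\le\alpha M$. □

Next we need to read a transcript from a plan that may contain many extra actions. We use PCPs of proximity in the following form (Ben-Sasson et al., 2006; Dinur & Reingold, 2006).

*For every constant $\beta>0$, a nondeterministic circuit can be converted in polynomial time into a list of checks, each reading a constant number of bits of the input and of an auxiliary proof. An accepted input passes all checks with some proof. An input that differs from every accepted input in more than a $\beta$ fraction of its bits fails at least half the checks with any proof.*

The next lemma is a variant of known list-decodable PCPs (Moshkovitz & Raz, 2010; Dinur & Harsha, 2013). We prove the form we need by the conditioning argument of Feige and Kilian (2000).

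**Lemma 6** *For all $K\ge1$ and $0<\delta<1$ there is an $L$ such that the following holds for every fixed alphabet $\Gamma=\{0,1\}^c$. From a nondeterministic circuit recognizing $\mathcal Y\subseteq\Gamma^{\mathcal J}$, one can construct in polynomial time a set of* letters*, a polynomially bounded $N\ge|\Gamma|$, and a distribution on polynomially many* tests*.*

*A test $e$ has a seed $\omega(e)$, an index $j(e)$, and a partial map by which it* reads *symbols $e(\sigma,\sigma')\in\Gamma$ from pairs of letters. The index is uniform in $\mathcal J$ and independent of the seed. Moreover:*

1. *For each $y\in\mathcal Y$, there is a set of $N$ letters from which every test $e$ reads $y_{j(e)}$.*
2. *For each set of at most $KN$ letters, there are lists $\Lambda(\omega)\subseteq\mathcal Y$ of size at most $L$ with the following property. With probability at least $1-\delta$, every symbol that $e$ reads from the set equals $y_{j(e)}$ for some $y\in\Lambda(\omega(e))$.*

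**Proof:** Put $K'=4K/\delta$, $\eta=\delta/(8K'^2)$, and $L=\lceil1/\eta\rceil$. Use the PCP of proximity with $\beta=\eta^2/(2c)$. We may assume that each check is satisfiable, since otherwise $\mathcal Y$ is empty and the tests need read nothing.

A *view* is a pair of an index $j$ and a check. It contains a constant number $q$ of bit occurrences, namely those of $y_j$ and those of the check. An *answer* assigns values to these bits and passes the check. A *neighbor pair* is drawn by choosing a uniform bit occurrence, then a uniform occurrence of the same bit, and taking the two views. Both views are uniformly distributed. Their answers *conflict* if they differ on that bit.

Call a function $F$ from views to answers *coherent* if it conflicts with probability at most $\gamma=\eta^2/(2q)$. For such an $F$, the bitwise majority assignment agrees with $F$ on all but an $\eta^2/2$ fraction of the views. It therefore passes more than half the checks. So there is a $y^F\in\mathcal Y$ whose symbols $F$ reports correctly on all but an $\eta^2$ fraction of the views.

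Choose $w$ with $(1-\gamma)^w\le\eta^2$, then $s\ge2w/\eta$, and then a sufficiently large constant $t$. A *slot* is a $t$-tuple of views, and $N$ is the number of slots. A letter is a slot together with an answer for each entry.

A test chooses $g$ uniformly from $\{0,\dots,s-1\}$ and draws two $t$-tuples of views. Their first $g$ entries are shared uniform views, their next $w$ entries are independent neighbor pairs, and the rest are independent and uniform. Each tuple is randomly permuted to give a slot. We number entries as before the permutations.

Given letters for these two slots, the test requires that the first $g$ answers coincide and that the next $w$ do not conflict. It then reads the symbol in answer $g+1$ of the first letter. The seed consists of $g$ and the shared views. Part 1 is immediate.

For part 2, answer each of the two slots independently by a random letter of the given set, or by an arbitrary letter if the set has none for that slot. Given the seed, let $p(a)$ be the probability that the first $g$ answers of a tuple are $a$.

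Conditioning also on up to $w$ further entries changes $p(a)$ by $o(1)$ on average as $t\to\infty$. Indeed, there are $\lfloor(t-g)/w\rfloor$ disjoint groups of such entries. They are independent and symmetric, so the corresponding conditional probabilities have equal variances with sum at most $1$. The number of possible $a$ does not depend on $t$.

Let $p(a,b\mid u)$ be the probability of answers $a$ followed by $b$, given that entry $g+1$ is $u$. Let $F_a(u)$ be a value of $b$ maximizing it, and put $C_g=\mathbb E\sum_ap(a)^2$. Fix one of the $2w$ neighbor entries. Consider the event that both tuples begin with the same answers $a$, but the answer at this entry differs from $F_a$. Up to $o(1)$, its probability is
$$\mathbb E\sum_a\Big(\sum_bp(a,b\mid u)\Big)\Big(\sum_{b\ne F_a(u)}p(a,b\mid u)\Big).$$
This is at most
$$\mathbb E\sum_a\Big[\Big(\sum_bp(a,b\mid u)\Big)^2-\sum_bp(a,b\mid u)^2\Big]=C_g-C_{g+1}+o(1).$$
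Averaging over $g$ telescopes. Summed over the $2w$ entries, the probability is at most $\eta+o(1)$.

The probability of coinciding on some $a$ with $p(a)<\eta$ is also at most $\eta+o(1)$. At most $L$ other values of $a$ remain. Let $\Lambda(\omega)$ contain $y^{F_a}$ for those with coherent $F_a$. An incoherent $F_a$ avoids all $w$ conflicts with probability at most $\eta^2$. A coherent one misreports the symbol with probability at most $\eta^2$. Altogether, a symbol not explained by the list is read with probability at most $3\eta+o(1)\le4\eta$.

Finally, at most a $K/K'$ fraction of the slots have more than $K'$ letters in the set. For tests avoiding these slots, each available pair of letters is chosen with probability at least $1/K'^2$. The failure probability is thus at most $2K/K'+4\eta K'^2=\delta$. □

**Proof of Theorem 4:** We may take $\rho$ to be an integer. Set $K=256\rho$ and $\delta=1/K$, and obtain $L$ from Lemma 6. Apply Lemma 5 with $\alpha=1/(KL)$. Choose $\ell$ with $2^{\ell-1}\ge K^2L^2$.

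Let $\Phi$ be a polynomial-size family of hash functions into $\{0,1\}^\ell$, under which distinct prefixes of equal length collide with probability at most $2^{1-\ell}$. For example, evaluate the prefix as a polynomial at a random point of a binary field of polynomial size, and apply a random linear map. Apply Lemma 6 to the strings
$$y(\tau)_{(i,\varphi)}=(\varphi(\tau_{<i}),r_i),\qquad 1\le i\le M,\ \varphi\in\Phi,$$
where $\tau$ ranges over valid transcripts.

*The task.* The actions are the letters, an action $\mathit{collect}_h$ for each $h\in\{0,1\}^\ell$, and an action $\mathit{reset}$.

Each test $e$, with index $(i,\varphi)$, has its own variables $Z$, $X_o$, $Y_{o,\sigma'}$, and $D_{o,1},\dots,D_{o,N}$. Here $o=(h,r)$ ranges over symbols and $\sigma'$ over letters. All variables start at $0$. With $\lambda=2^{i-M}$, every action has the effects
$$D_{(h,0),1}:=(1-\lambda)X_{(h,0)}+\lambda(Z+1),$$
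$$D_{(h,1),1}:=(1-\lambda)X_{(h,1)}+\lambda X_{(h,0)},$$
and $D_{o,j}:=D_{o,j-1}$ for $2\le j\le N$. In addition:

- letter $\sigma$ has $Y_{o,\sigma'}:=D_{o,N}$ whenever $e(\sigma,\sigma')=o$;
- letter $\sigma'$ has $X_o:=Y_{o,\sigma'}$ for every $o$;
- $\mathit{collect}_h$ has $Z:=X_{(h,1)}$;
- $\mathit{reset}$ has $X_o:=Z$ for every $o$.

The goal is $Z\ge\lambda2^M/8$ for every test. Put $k=4N2^M$.

*True formulas.* Go through $r\in\{0,1\}^M$ in lexicographic order. For each $r$, make three passes through the $N$ letters for $y(\tau(r))$, apply all collect actions, and apply reset. This *block* has at most $4N$ steps. If a test reads $o$ from these letters, then $X_o$ ends up at least as high as the right hand side for $D_{o,1}$ was at the start of the block.

A test with index $(i,\varphi)$ sees $2^{i-1}$ periods. Each consists of $1/\lambda$ blocks with a symbol $(h,0)$, followed by $1/\lambda$ blocks with $(h,1)$. If a period starts with $Z=z$, then all $X_o\ge z$. Since $(1-\lambda)^{1/\lambda}\le1/2$, its first half gives $X_{(h,0)}\ge z+1/2$. Its second half gives $X_{(h,1)}\ge z+1/4$, and hence $Z\ge z+1/4$. In the end $Z\ge2^{i-1}/4=\lambda2^M/8$. So $h^+\le k$.

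*False formulas.* Fix any sequence of $\rho k$ actions, and cut it into $T=2^{M-6}$ *chunks* of $KN$ steps. Lemma 6 gives lists for each chunk. We regard them as lists of valid transcripts.

Fix a test. Every right hand side is a convex combination of variables plus a constant. So the final value of $Z$ is the expected reward of a random walk backwards in time. At each step, the walk follows the effect that raised its current variable, and stays at that variable if there was none.

Passing through the effect on $D_{o,1}$ is an *$o$-trial*. It *succeeds* if it takes the branch of probability $\lambda$. A successful $(h,0)$-trial pays $1$, and there are no other rewards. The success preceding it in the walk must be an $(h,1)$-trial with the same $h$. Each reward therefore belongs to such a *pair* of successes, and different pairs occupy disjoint time intervals.

Before an $o$-trial, the walk passes letters $\sigma'$ and $\sigma$ with $e(\sigma,\sigma')=o$. Assign the trial to the chunk containing this occurrence of $\sigma$. Because of the delay variables $D_{o,j}$, each chunk receives at most $K$ trials. We may therefore supply each chunk in advance with $K$ independent coins.

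Group the chunks into *windows* of $1/\lambda$ chunks. Call a chunk *bad* if the test reads from it a symbol not explained by its list, or if a listed transcript has $r_i\ne\pi(\tau_{<i})$. Two chunks, possibly equal, *collide* if their lists contain transcripts with different prefixes $\tau_{<i}$ but equal hashes. Every pair of successes falls into one of four cases.

1. *The trials belong to different windows.* There are at most $\lambda T$ such pairs, one per boundary.
2. *For one trial, $\sigma$ and $\sigma'$ lie in different chunks.* There are at most $T$ such trials, and each is identified before its coin is tossed. They give at most $\lambda T$ successes in expectation.
3. *One trial belongs to a bad chunk.* Each bad chunk gives at most $\lambda K$ successes in expectation.
4. *None of the above.* The symbols $(h,0)$ and $(h,1)$ then come from listed transcripts that both obey $\pi$ at $i$. Their prefixes must differ, so the two chunks collide. Each ordered pair of colliding chunks gives at most $\lambda^2K^2$ pairs of successes in expectation.

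Now average over tests. The lists depend only on the seed, which is independent of $(i,\varphi)$. So a chunk is bad with probability at most $\delta+L\alpha$. Given $i$ and the seed, two chunks collide with probability at most $L^22^{1-\ell}$, and at most $T/\lambda$ ordered pairs of chunks share a window. Hence
$$\mathbb E[Z/\lambda]\le T\big(2+K(\delta+L\alpha)+K^2L^22^{1-\ell}\big)\le5T<2^M/8 .$$
Some goal constraint is therefore false. Any shorter relaxed plan could be extended to length $\rho k$, so $h^+>\rho k$. □

## References

Aldinger, J., Mattmüller, R., & Göbelbecker, M. (2015). Complexity of interval relaxed numeric planning. *Proc. KI*.

Balaji, N., Kiefer, S., Novotný, P., Pérez, G. A., & Shirmohammadi, M. (2019). On the complexity of value iteration. *Proc. ICALP*.

Bellare, M., Goldwasser, S., Lund, C., & Russell, A. (1993). Efficient probabilistically checkable proofs and applications to approximation. *Proc. STOC*.

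Ben-Sasson, E., Goldreich, O., Harsha, P., Sudan, M., & Vadhan, S. (2006). Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 36.

Betz, C., & Helmert, M. (2009). Planning with h⁺ in theory and practice. *Proc. KI*.

Bylander, T. (1994). The computational complexity of propositional STRIPS planning. *Artificial Intelligence*, 69.

Condon, A., Feigenbaum, J., Lund, C., & Shor, P. (1997). Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.*, 26.

Dinur, I., & Harsha, P. (2013). Composition of low-error 2-query PCPs using decodable PCPs. *SIAM J. Comput.*, 42.

Dinur, I., & Reingold, O. (2006). Assignment testers: Towards a combinatorial proof of the PCP theorem. *SIAM J. Comput.*, 36.

Feige, U., & Kilian, J. (2000). Two-prover protocols: Low error at affordable rates. *SIAM J. Comput.*, 30.

Fürer, M. (1984). The computational complexity of the unconstrained limited domino problem. In *Logic and Machines*, LNCS 171.

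Gigante, N., & Scala, E. (2023). On the compilability of bounded numeric planning. *Proc. IJCAI*.

Helal, H., & Lakemeyer, G. (2024). An analysis of the decidability and complexity of numeric additive planning. *Proc. ICAPS*.

Hesse, W., Allender, E., & Barrington, D. A. M. (2002). Uniform constant-depth threshold circuits for division and iterated multiplication. *JCSS*, 65.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49.

Hoffmann, J. (2003). The Metric-FF planning system: Translating "ignoring delete lists" to numeric state variables. *JAIR*, 20. arXiv:1106.5271.

Kuroiwa, R., Shleyfman, A., & Beck, J. C. (2022). LM-cut heuristics for optimal linear numeric planning. *Proc. ICAPS*.

Li, D., Scala, E., Haslum, P., & Bogomolov, S. (2018). Effect-abstraction based relaxation for linear numeric planning. *Proc. IJCAI*.

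Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Moshkovitz, D., & Raz, R. (2010). Two-query PCP with subconstant error. *JACM*, 57.

Piacentini, C., Castro, M. P., Cire, A. A., & Beck, J. C. (2018). Linear and integer programming-based heuristics for cost-optimal numeric planning. *Proc. AAAI*.

Scala, E., Haslum, P., Thiébaux, S., & Ramirez, M. (2016). Interval-based relaxation for general numeric planning. *Proc. ECAI*.

Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.

Shamir, A. (1992). IP = PSPACE. *JACM*, 39.

Shen, A. (1992). IP = PSPACE: Simplified proof. *JACM*, 39.

Turakainen, P. (1969). Generalized automata and stochastic languages. *Proc. AMS*, 21.
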